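\documentclass[aps,amsfonts]{revtex4}
\usepackage{amsmath,amssymb}
\begin{document}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\av#1{{\langle #1 \rangle}}
\def\Prob{\mathrm{Prob}}

\title{Sharp lower bounds on the largest fitness in the block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the block model, the fitness of a sequence is the average of $B$ block fitnesses, and sequences that share a block are correlated. We ask which set of $N$ sequences has the smallest maximum fitness. Suppose that the block fitness is a convex increasing function of a Gumbel variable, as it is for exponential, stretched exponential and Fr\'echet parents. We prove that the largest fitness in \emph{any} set of $n^B$ sequences, $n\ge B$, stochastically dominates the average of the $B$ largest of $n$ independent block fitnesses. This average is the largest fitness in the complete set of arrangements of $B$ out of $n$ blocks, so the bound is asymptotically attained for fixed $B$. Among equally large sets of sequences without repeated blocks, the complete set is an exact minimiser: in distribution for $B=2$, and in the mean, if finite, for every $B$ once $n$ is large. If instead the scale factor of the maximum of independent block fitnesses eventually decreases to zero, the limiting minimum over identically distributed fitnesses is obtained by varying a single block.
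\end{abstract}
\maketitle

%=====================================================================
\section{Introduction}

The largest of $N$ independent and identically distributed (i.i.d.) random variables is described by a location factor $\tilde b_N$ and a scale factor $\tilde a_N$. If the rescaled maximum has a nondegenerate limit, the limit is of Fr\'echet, Weibull or Gumbel type \cite{David}. Now suppose that each variable is a sum of independent terms and that some terms are shared. The maximum is then stochastically smaller than that of independent variables with the same marginals \cite{Esary}. Independence is thus one end of the range of possible behaviour. This article is about the other end.

Sums with shared terms arise in the block model of protein evolution \cite{Perelson}, where the fitness of a sequence is the average of the fitnesses of its $B$ blocks. Following \cite{JDD}, Jain \cite{Jain} studied the largest fitness in two sets of identically distributed fitnesses: the single mutants of a homogeneous sequence and, for $B=2$, its mutants with a given odd number of mutations. For single mutants the answer depends on whether $\tilde a_N$ diverges, stays constant or vanishes, and for exponential block fitnesses two new limit laws appear. These sets are two particular patterns of shared blocks, whereas a population or a laboratory library can have any pattern. We therefore ask: \emph{among all sets of $N$ sequences, which has the smallest maximum fitness, and what is its extreme value distribution?}

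For Gaussian block fitnesses and sequences without repeated blocks, Slepian's inequality \cite{Slepian} shows that the maximum is smallest when all blocks but one are held fixed. For other parents, the closest results that we know concern expectation values. Sudakov-type inequalities bound the mean maximum up to a constant factor \cite{Talagrand,BMM}. For symmetric parents, Barvinok and Samorodnitsky \cite{BS} obtained sharp constants in front of $\ln N$. They also found the families of sums that minimise the mean to leading order when $N$ is exponential in the number of underlying variables. If each position has its own independent table of Gumbel variables, Hazan and Jaakkola \cite{HJ} showed that the mean of the largest sum is at least $\ln N+BC$, where $C$ is Euler's constant, and Balog \emph{et al.} \cite{Balog} extended this to exponential moments. In the model of \cite{Jain} all positions use one table, and we shall see that the bound of \cite{HJ} then fails. For $B=2$, our question is a continuous version of maximising the number of homomorphisms into a threshold graph, which has been studied for particular finite targets \cite{CK}.

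We bound the whole distribution of the maximum. Our main hypothesis is that the block fitness is a convex function of a Gumbel variable, which means that the scale factor never decreases. Under it we prove a bound for every set of sequences, and for fixed $B$ this bound is asymptotically attained by the set of all arrangements of blocks from one pool (Result 1). Among sets of sequences without repeated blocks, this set is an exact minimiser in distribution for $B=2$ (Result 2). For a large pool and a parent with finite mean, it is the unique minimiser of the mean for every $B$ (Result 3). These statements are extreme value counterparts of the Kruskal--Katona theorem, in which the same sets minimise the shadow (see \cite{ChaoYu}). If the scale factor eventually decreases to zero, the asymptotic minimiser among identically distributed fitnesses changes, and the single mutation law of \cite{Jain} is itself extremal (Result 4).

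Section~\ref{model} defines the model and the classes of parents. Convex parents are treated in Secs.~\ref{all} and \ref{exact}, and parents with a vanishing scale factor in Sec.~\ref{light}. Section~\ref{con} summarises the results and lists what remains open.

%=====================================================================
\section{Block model for an arbitrary set of sequences}
\label{model}

A binary sequence of length $L=B\ell$ with $B\ge2$ is written as $x=(x_1,\dots,x_B)$, where $x_m$ is the configuration of its $m$th block. Each configuration $j$ has one fitness $f_j$, used at every position. The $f_j$ are independent, with density $p(f)$ and cumulative distribution $q(f)$. For a set $S$ of sequences, let
\be
W_S=\max_{x\in S}\frac1B\sum_{m=1}^B f_{x_m},\qquad {\cal P}_S(w)=\Prob(W_S\le w).
\ee
Making $W_S$ stochastically small means making ${\cal P}_S$ large. The block length only limits the supply of configurations, and we take it as large as needed when optimising over $S$.

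A sequence has \emph{type} $\mu=(\mu_1\ge\dots\ge\mu_k)$ if it contains $k$ different blocks, occurring $\mu_1,\dots,\mu_k$ times. Sequences of one type have identically distributed fitnesses. Two kinds of sets will be extremal:

1. The \emph{complete set} $K_n$ consists of all $(n)_B=n(n-1)\cdots(n-B+1)$ sequences of $B$ different blocks from a pool of $n$. Its largest fitness is the average of the $B$ best fitnesses in the pool.

2. A \emph{star} is a set of sequences of one type in which the blocks of multiplicities $\mu_1,\dots,\mu_{k-1}$ are the same throughout. The single mutants of a homogeneous sequence form a star of type $(B-1,1)$.

We describe the parent by the strictly increasing function $U$ and the strictly decreasing function $\phi$ defined by
\be
U(t)=\inf\{f: q(f)\ge e^{-e^{-t}}\},\qquad \phi(y)=U(-\ln y).
\ee
We may then write $f_j=\phi(E_j)$, where the $E_j$ are independent unit exponentials, so that $-\ln E_j$ is a Gumbel variable. The largest of $N$ block fitnesses is distributed as $U(\ln N-\ln E_1)$. The natural location and scale factors are therefore $\tilde b_N=U(\ln N)$ and $\tilde a_N=U'(\ln N)$. Throughout, $U'$ is the right derivative.

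We call the parent \emph{convex} if $U$ is convex on the whole line, in which case $U'>0$ everywhere. We say that it has a \emph{vanishing scale factor} if $U$ is concave for large $t$ and $U'(t)\to0$. Every parent considered in \cite{Jain} falls in one of these classes. For $p(f)=e^{-f}$, the function $U$ is
\be
g(t)=-\ln(1-e^{-e^{-t}})\ge t,\qquad g'(t)=\frac{y}{e^y-1}\quad\text{with } y=e^{-t}.
\label{g}
\ee
Thus $g$ is convex, with $g'\to1$ and $g''=O(e^{-t})$ for large $t$. For $p(f)=\delta f^{\delta-1}e^{-f^\delta}$ we have $U=g^{1/\delta}$. This parent is convex if $\delta\le1$ and has a vanishing scale factor if $\delta>1$. The Fr\'echet parent $q(f)=e^{-f^{-\gamma}}$ has $U=e^{t/\gamma}$ and is convex. The bounded parent $p(f)=\nu(1-f)^{\nu-1}$ has $U=1-e^{-g/\nu}$ and a vanishing scale factor.

Finally, $T_1,T_2,\dots$ always denote independent unit exponentials, and we put
\be
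\tau_m=T_1+\dots+T_m,\qquad n_m=n-m+1,\qquad y_m=\sum_{i=1}^m\frac{T_i}{n_i}.
\ee
By R\'enyi's representation \cite{David}, $y_1<\dots<y_B$ are distributed as the $B$ smallest of $n$ unit exponentials. Hence
\be
BW_{K_n}\overset{d}{=}\sum_{m=1}^B\phi(y_m).
\label{Kn}
\ee

%=====================================================================
\section{Lower bounds on the largest fitness}

\subsection{Convex parents: arbitrary sets}
\label{all}

Define the cumulative distribution
\be
{\cal Q}_N(w)=\Prob\left(\frac1B\sum_{m=1}^B\phi\left(\frac{\tau_m}{N^{1/B}}\right)\le w\right).
\ee

\noindent{\bf Result 1.} \emph{(a) For a convex parent, every set $S$ of $N$ sequences satisfies}
\be
{\cal P}_S(w)\le{\cal Q}_N(w)\quad\text{for all } w.
\label{main}
\ee
\emph{In particular, ${\cal P}_S\le{\cal P}_{K_n}$ whenever $N\ge n^B$ and $n\ge B$.}

\emph{(b) Suppose that the parent is convex, or that $f\ge0$ and $U$ is convex for large $t$ with $U'\to\infty$. Then for fixed $B$ and $N\to\infty$,}
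\be
\sup_w\Big|\sup_{|S|=N}{\cal P}_S(w)-{\cal Q}_N(w)\Big|\to0 .
\label{sharp}
\ee
\emph{The inner supremum is asymptotically attained by any $N$ sequences from the smallest complete set having at least $N$ members.}
\medskip

The idea is to uncover the variables $E_j$ gradually. At any stage we know that each $E_j$ exceeds some threshold $a_j$. We raise one threshold at a time, always choosing a block that would be useful if its value were found next. The following lemma turns such a choice into a bound.

Let $J$ be a finite set of blocks, and let $\Omega\subset(0,\infty)^J$ be a measurable set that is closed under increasing any coordinate. For $a\in[0,\infty)^J$, write $|a|=\sum_ja_j$ and $F(a)=\Prob(a+E\in\Omega)$. Let $F_i(a)$ be the same probability with $E_i$ replaced by zero.

\medskip
\noindent{\bf Lemma 1.} \emph{Let $v:(0,\infty)\to[0,1]$ be nondecreasing, and suppose that $\min_iF_i(a)\le v(|a|)$ whenever all $a_j>0$. Then $F(a)\le\av{v(|a|+T_1)}$ for all $a$.}

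\medskip
\noindent\emph{Proof.} Fix $\eta>0$ and let $i$ minimise $F_i$ at the point $a+(\eta,\dots,\eta)$. Given $E_i\le\eta$, the probability that $a+E\in\Omega$ is at most this minimum, by the monotonicity of $\Omega$. Given $E_i>\eta$, it equals $F(a+\eta e_i)$, where $e_i$ is the $i$th unit vector, because the exponential has no memory. Thus
\[
F(a)\le(1-e^{-\eta})\,v(|a|+|J|\eta)+e^{-\eta}F(a+\eta e_i).
\]
Iterating, with a new choice of $i$ at each step, gives
\[
F(a)\le\sum_{r\ge0}(1-e^{-\eta})e^{-r\eta}\,v(|a|+r\eta+|J|\eta)\le\av{v(|a|+T_1+|J|\eta)}.
\]
Since $v$ is continuous almost everywhere, we may let $\eta\to0$. $\square$

\medskip
\noindent\emph{Proof of Result 1.} Let $S\subset J^B$ have $N$ members, and put $t=B^{-1}\ln N$. For real $z$, take
\be
\Omega=\Big\{\xi:\ \max_{x\in S}\sum_m\phi(\xi_{x_m})\le z\Big\}.
\label{Omega}
\ee
We prove by induction on $B\ge1$ that, for all $S$, $z$ and $a$,
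\be
F(a)\le\Prob\Big(\sum_{m=1}^BU\big(t-\ln(|a|+\tau_m)\big)\le z\Big).
\label{floor}
\ee
The case $a=0$ is (\ref{main}). By Lemma 1, it suffices to show that for positive $a$ with $|a|=A$,
\be
\min_iF_i(a)\le v(A):=\Prob\Big(U(t-\ln A)+\sum_{m=1}^{B-1}U\big(t-\ln(A+\tau_m)\big)\le z\Big).
\label{step}
\ee
For $B=1$ this holds because some $i\in S$ has $a_i\le A/N$.

Let $B\ge2$. Adding to $S$ all rearrangements of its sequences leaves $\Omega$ unchanged and can only increase $t$. We may therefore assume that $S$ is symmetric under permutations of the positions. Define
\be
h(u,u')=\Prob\Big(U(u)+\sum_{m=1}^{B-1}U\big(u'-\ln(A+\tau_m)\big)\le z\Big).
\ee
Since $U$ is convex and increasing, the event in brackets is a convex set in the variables $(u,u',T_1,\dots,T_{B-1})$. The density of the $T_m$ is log-concave. Pr\'ekopa's theorem \cite{Prekopa} states that integrating a log-concave function over some of its variables gives a log-concave function. Hence $h$ is log-concave. It is also nonincreasing in both arguments.

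Suppose that $d_i>0$ sequences of $S$ begin with block $i$. To bound $F_i$, keep only these sequences. If $i$ occurs again at a later position, replace its fitness $\phi(a_i)$ there by the smaller value $\phi(a_i+E_i)$. The induction hypothesis for the last $B-1$ positions gives
\be
F_i(a)\le h\Big(-\ln a_i,\ \frac{\ln d_i}{B-1}\Big).
\ee
We average the two arguments with the weights $\pi(i)=d_i/N$. Let $H=-\sum_i\pi(i)\ln\pi(i)$. Every position of a uniformly chosen sequence has law $\pi$, so subadditivity of entropy gives $H=t+\epsilon$ with $\epsilon\ge0$. Gibbs' inequality and a direct calculation give
\[
-\sum_i\pi(i)\ln a_i\ge H-\ln A,\qquad
\sum_i\pi(i)\frac{\ln d_i}{B-1}=\frac{\ln N-H}{B-1}=t-\frac{\epsilon}{B-1}.
\]
By the log-concavity and monotonicity of $h$,
\be
\min_iF_i(a)\le\prod_{i:\,d_i>0}F_i(a)^{\pi(i)}\le h\Big(t-\ln A+\epsilon,\ t-\frac{\epsilon}{B-1}\Big).
\label{avg}
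\ee
Compare the sum defining the last expression with its value at $\epsilon=0$. The first term is larger by at least $\epsilon U'(t-\ln A)$. Each of the other $B-1$ terms has its argument below $t-\ln A$, and so is smaller by at most $\epsilon U'(t-\ln A)/(B-1)$. The right side of (\ref{avg}) is therefore at most $h(t-\ln A,t)=v(A)$. This proves (\ref{step}) and hence (\ref{main}). The last assertion of (a) follows from (\ref{Kn}) and $\tau_m/n\le y_m$.

For (b), let $n$ be the least integer with $(n)_B\ge N$, so that $n/N^{1/B}\to1$. On $0<u_1<\dots<u_B$, the vector $N^{1/B}(y_1,\dots,y_B)$ has density
\[
\frac{(n)_B}{N}\exp\left(-\frac{u_1+\dots+u_{B-1}+n_Bu_B}{N^{1/B}}\right).
\]
This tends to $e^{-u_B}$, which is the density of $(\tau_1,\dots,\tau_B)$. By Scheff\'e's lemma, ${\cal P}_{K_n}-{\cal Q}_N\to0$ uniformly in $w$, for every parent. Since ${\cal P}_S\ge{\cal P}_{K_n}$ for $S\subset K_n$, part (b) follows for convex parents.

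In the second case of (b), let $U$ be convex on $[t_0,\infty)$. Its tangent at $t_1>t_0+1$ takes a value at most $U(t_0+1)-U'(t_1)$ at $t_0$, and this is negative for large $t_1$. Since $U\ge0$, replacing $U$ by this tangent to the left of $t_1$ gives a strictly increasing convex function that lies below $U$. Applying (a) to it yields ${\cal P}_S(w)\le{\cal Q}_N(w)+\Prob(t-\ln\tau_B<t_1)$. The last term tends to zero. $\square$

\medskip
We now evaluate the bound for specific parents.

(i) For the Fr\'echet parent, $W_S$ stochastically dominates $B^{-1}N^{1/(B\gamma)}\sum_{m\le B}\tau_m^{-1/\gamma}$. The scale $N^{1/\gamma}$ of the single mutants in \cite{Jain} can thus be lowered to its $B$th root, and no further.

(ii) For $p(f)=\delta f^{\delta-1}e^{-f^\delta}$ with $\delta\le1$, we have $[U(t+u)-U(t)]/U'(t)\to u$. With $n=N^{1/B}$, the stochastically smallest limit of $B(W_S-\tilde b_n)/\tilde a_n$ is therefore $-\ln(\tau_1\cdots\tau_B)$. This variable is known from the limit law of the selection differential \cite{Nagaraja}.

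(iii) For the exponential parent, $g(t)\ge t$ makes the limiting bound valid for every finite $N$. In particular $B\av{W_S}\ge\ln N-\sum_{m\le B}\psi(m)$, where $\psi$ is the digamma function. For $B=2$ and $Z=Ne^{-2w}$, every set obeys
\be
{\cal P}_S(w)\le\int_{\sqrt Z}^\infty\Big(y-\frac Zy\Big)e^{-y}dy=(1+\sqrt Z)e^{-\sqrt Z}-Z\,\Gamma(0,\sqrt Z),
\label{B2}
\ee
where $\Gamma$ is the incomplete gamma function. In the variable $2w-\ln N$, this law has mean $2C-1\approx0.15$. The single mutation law of \cite{Jain} has mean $1+C-\ln2\approx0.88$. The Bessel law found there, for sequences joining one block from each of two large disjoint pools in either order, has mean $2C-\ln2\approx0.46$. For the Gumbel parent $U(t)=t$, the complete set also gives $2C-1$ in the limit. This lies below the bound $2C$ of \cite{HJ} for independent tables.

An exponential tail alone does not imply (\ref{sharp}). For the logistic parent $q(f)=1/(1+e^{-f})$ we still have $U(t)-t\to0$, but $U$ is not convex. For $B=2$, the limit law of the single mutants then has mean $C-\ln2<2C-1$.

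%---------------------------------------------------------------------
\subsection{Convex parents: exact minimisers}
\label{exact}

Result 1 compares $K_n$ with sets of $n^B$ sequences, although $K_n$ has only $(n)_B$. In two cases we close this gap for sequences whose blocks are all different.

\medskip
\noindent{\bf Result 2.} \emph{Let the parent be convex, $B=2$ and $n\ge2$. If $S$ consists of $n(n-1)$ sequences without repeated blocks, then ${\cal P}_S(w)\le{\cal P}_{K_n}(w)$ for all $w$.}

\medskip
\noindent\emph{Proof.} The sequences define a graph on the blocks with at least $\binom n2$ edges. Deleting edges only lowers the maximum, so we keep exactly $\binom n2$. We use Lemma 1 with the set (\ref{Omega}) and
\be
v(A)=\Prob\Big(\phi(\alpha)+\phi\Big(\alpha+\frac{T_2}{n-1}\Big)\le z\Big),\qquad\alpha=\frac An .
\ee
By (\ref{Kn}), $\av{v(T_1)}={\cal P}_{K_n}(z/2)$. If $2\phi(\alpha)\le z$, then $v(A)=1$ and there is nothing to check. Otherwise $v(A)$ is the infimum of $e^{-(n-1)(\beta-\alpha)}$ over all $\beta\ge\alpha$ with $\phi(\alpha)+\phi(\beta)>z$.

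Fix such a $\beta$, and put $\kappa=U'(-\ln\alpha)/U'(-\ln\beta)\ge1$. The tangents to $U$ at $-\ln\alpha$ and $-\ln\beta$ show that $\phi(y)+\phi(y')>z$ whenever $y'\le\beta(\alpha/y)^\kappa$. For positive $a$ with $|a|=A$, the neighbours $j$ of a vertex $i$ therefore give
\be
-\ln F_i(a)\ge\sum_{j\sim i}\big[\beta(\alpha/a_i)^\kappa-a_j\big].
\label{nbr}
\ee
Let a bar denote the average over the $n(n-1)$ ordered pairs $(i,j)$ of adjacent vertices. The Motzkin--Straus theorem \cite{MS} states that, in a graph with no clique on $n+1$ vertices, the sum of $a_ia_j$ over such pairs is at most $(1-1/n)|a|^2$. Our graph has too few edges to contain such a clique, so $\overline{a_ia_j}\le\alpha^2$. By symmetry and Jensen's inequality, $2\,\overline{\ln a_i}=\overline{\ln(a_ia_j)}\le2\ln\alpha$. Hence $\overline{(\alpha/a_i)^{\kappa-1}}\ge1$. Averaging (\ref{nbr}) with the weights $a_i/A$, we obtain
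\[
\max_i\,[-\ln F_i(a)]\ge\frac{n-1}{\alpha}\Big[\alpha\beta\,\overline{(\alpha/a_i)^{\kappa-1}}-\overline{a_ia_j}\Big]\ge(n-1)(\beta-\alpha).
\]
Thus $\min_iF_i(a)\le v(A)$, and Lemma 1 at $a=0$ completes the proof. $\square$

\medskip
For an arbitrary number of blocks we obtain an exact statement about the mean.

\medskip
\noindent{\bf Result 3.} \emph{Let the parent be convex with $\av{|f|}<\infty$, and let $n>4B^5(1+\ln n)$. If $S$ consists of $(n)_B$ sequences without repeated blocks, then $\av{W_S}\ge\av{W_{K_n}}$, with equality only if $S$ is a complete set.}
\medskip

The proof selects one sequence by the familiar method of competing exponential clocks (see \cite{Balog}), with the same clocks reused at every position. Let $X=(X_1,\dots,X_k)$ be uniform on a finite set of $k$-tuples of different blocks. Let $\pi_m$ be the conditional law of $X_m$ given $X_1,\dots,X_{m-1}$.

\medskip
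\noindent{\bf Lemma 2.} \emph{The variables $E_j$, $X$ and $T=(T_1,\dots,T_k)$ can be constructed together so that $X$ is independent of $T$ and}
\be
E_{X_m}=\sum_{i=1}^mT_i\,\pi_i(X_m).
\label{race}
\ee
\emph{Moreover, for $i\le m$,}
\be
r_{im}:=\Big\langle\frac{\pi_i(X_m)}{\pi_m(X_m)}\Big\rangle=\av{\pi_i(\mathrm{supp}\,\pi_m)}\le1 .
\label{r}
\ee

\noindent\emph{Proof.} Give block $j$ a clock showing $E_j$. In round $m$, run every clock $j$ down at speed $\pi_m(j)$ until one reaches zero. Call that block $X_m$, and call the duration of the round $T_m$. Given the earlier rounds, the clocks not yet chosen show independent unit exponentials. Hence $T_m$ is a unit exponential, $X_m$ has law $\pi_m$, and the two are independent. Adding up the amounts removed from clock $X_m$ gives (\ref{race}). Averaging over $X_m$ with the earlier blocks fixed gives (\ref{r}). $\square$

\medskip
\noindent\emph{Proof of Result 3.} Suppose that $S$ is not complete. Its sequences define at least $\binom nB$ different $B$-subsets of blocks, and we can choose exactly $\binom nB$ of these that do not form a complete family. Let $X$ be a uniformly random ordering of a uniformly random member of this family. It suffices to prove that $\av{\sum_m\phi(E_{X_m})}>\av{\sum_m\phi(y_m)}$ in the construction of Lemma 2.

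\emph{Step 1: entropies.} Define $s_m$ by $\ln s_m=-\av{\ln\pi_m(X_m)}$, so that $\prod_ms_m=(n)_B=\prod_mn_m$. Put
\[
Y=\{X_1,\dots,X_{B-1}\}\cup\mathrm{supp}\,\pi_B,\qquad\omega=\av{\pi_1(Y^c)}.
\]
If $\omega$ were zero, any block of a member could be exchanged for any block in use outside that member, and the family would be complete. So $\omega>0$.

Given $X_1,\dots,X_{i-1}$, each of $X_i,\dots,X_B$ has law $\pi_i$. For $m\ge i$ this gives $\av{\ln\pi_i(X_m)}=-\ln s_i$, and hence $\av{\pi_i(X_m)}\ge1/s_i$. The support of $\pi_m$ omits $X_i,\dots,X_{m-1}$, and for $m=B$ it also omits $Y^c$. Jensen's inequality and (\ref{r}) therefore give
\be
\frac{s_m}{s_i}\le r_{im}\le1-\frac{m-i}{s_i}-\omega\,{\bf 1}_{i=1,\,m=B}.
\label{rbound}
\ee
In particular $s_m-n_m$ is nonincreasing in $m$. This consequence is the entropy inequality of Chao and Yu \cite{ChaoYu}.

The numbers $\Delta_m=\ln(s_m/n_m)$ thus sum to zero, and are first nonnegative and then nonpositive. Put $\epsilon=-\Delta_B\ge0$ and $\eta=2B^2\epsilon/n$. From $s_m\ge s_B+B-m\ge e^{-\epsilon}n_m$ we get $\Delta_m\ge-\epsilon$ for all $m$, and therefore $\Delta_m\le B\epsilon$. Using $1/s_i\ge(1-B\epsilon)/n_i$ and $n_m\ge n/2$ in (\ref{rbound}), we find
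\be
r_{im}\le\frac{n_m}{n_i}(1+\eta)-\omega\,{\bf 1}_{i=1,\,m=B}.
\label{r2}
\ee
The partial sums $\sigma_k=\Delta_1+\dots+\Delta_k$ first rise and then fall, so $\sigma_k\ge\min(\Delta_1,\epsilon)$ for $1\le k<B$. Also $s_m/n_m\le1+2(s_1-n)/n\le(s_1/n)^2$, which gives $\epsilon=\sigma_{B-1}\le2B\Delta_1$. Since $n\ge4B^4$,
\be
\sigma_k\ge\frac{\epsilon}{2B}\ge B\eta\qquad(1\le k<B).
\label{sigma}
\ee

\emph{Step 2: bounding $\epsilon$ by $\omega$.} The law $\pi_B$ is uniform on its support, whose size we call $d$. Thus $\epsilon=\av{\ln(n_B/d)}$ and $|Y|=d+B-1$. By the union bound, a fraction at least $1-B\pi_1(Y^c)$ of the family lies inside $Y$. If $d\le n_B$, this fraction is at most $(d+B-1)_B/(n)_B\le d/n_B$. Convexity of $-\ln u$ gives $-\ln u\le(1-u)(1+\ln n)$ on $[1/n,1]$. Hence $\ln(n_B/d)\le B(1+\ln n)\pi_1(Y^c)$, and this is trivial when $d>n_B$. Averaging,
\be
\epsilon\le B(1+\ln n)\,\omega.
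\label{eps}
\ee

\emph{Step 3: comparison with the complete set.} By (\ref{race}), Jensen's inequality, (\ref{r2}) and $T_1=ny_1$,
\[
\av{\ln E_{X_m}\,|\,T}\le-\ln s_m+\ln\sum_{i\le m}T_ir_{im}\le\ln y_m-\Delta_m+\eta-\omega\frac{y_1}{y_B}{\bf 1}_{m=B}.
\]
The slopes $c_m=U'(-\ln y_m)$ satisfy $c_1\ge\dots\ge c_B>0$. We bound $U$ below by its tangents at the points $-\ln y_m$, sum by parts, and use (\ref{sigma}):
\begin{align}
\sum_m\big[\av{\phi(E_{X_m})\,|\,T}-\phi(y_m)\big]
&\ge\sum_mc_m(\Delta_m-\eta)+c_B\,\omega\frac{y_1}{y_B}\nonumber\\
&=\sum_{k<B}(c_k-c_{k+1})(\sigma_k-k\eta)+c_B\Big(\omega\frac{y_1}{y_B}-B\eta\Big)\nonumber\\
&\ge c_B\Big(\omega\frac{y_1}{y_B}-B\eta\Big).
\label{gain}
\end{align}
The mean of $c_B$ is finite, because $U'(-\ln y)\le\phi(y/3)-\phi(y)$ and $\phi(E_j/3)$ is distributed as the largest of three block fitnesses.

Given $y_B$, the ratio $y_1/y_B$ is the smallest of $B-1$ independent variables on $[0,1]$ with density proportional to $e^{-y_Bu}$. Its conditional mean is therefore nonincreasing in $y_B$, and so is $c_B$. Two such functions of one variable have nonnegative covariance. Moreover $\av{y_1/y_B}\ge\av{T_1/(2\tau_B)}=1/(2B)$. By (\ref{eps}), the mean of (\ref{gain}) is at least
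\be
\av{c_B}\,\omega\left[\frac1{2B}-\frac{2B^4(1+\ln n)}{n}\right]>0.\qquad\square
\ee

%---------------------------------------------------------------------
\subsection{Parents with a vanishing scale factor}
\label{light}

For a single mutation and $\tilde a_N\to0$, it was found in \cite{Jain} that $BW_S-\tilde b_N$ tends in law to $(B-1)f_1$, a rescaled copy of the parent. The case $\mu=(B-1,1)$ of the next result shows that no other set of sequences of this type gives a smaller limit.

\medskip
\noindent{\bf Result 4.} \emph{Suppose that $U$ is concave for large $t$ and $U'(t)\to0$. Fix a type $\mu$ with $k\ge2$. Then for every real $z$,}
\be
\lim_{N\to\infty}\ \sup_S\ \Prob\big(BW_S-\mu_k\tilde b_N\le z\big)=\Prob\big(\mu_1f_1+\dots+\mu_{k-1}f_{k-1}\le z\big),
\label{star}
\ee
\emph{where $S$ ranges over the sets of $N$ sequences of type $\mu$. Stars attain the limit.}

\medskip
\noindent\emph{Proof.} Since $U'\to0$, multiplying $N$ by a constant changes $\tilde b_N$ by $o(1)$. For the same reason, the largest of $N$ block fitnesses differs from $\tilde b_N$ by $o(1)$ in probability. Hence stars attain the right side of (\ref{star}).

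For the upper bound, list the different blocks of each sequence as a $k$-tuple in order of multiplicity. At most $B!$ sequences give the same tuple. It therefore suffices to show, for any weights $\mu_1\ge\dots\ge\mu_k>0$ and any sets of $N\to\infty$ tuples of different blocks, that
\be
\limsup\ \Prob\Big(\max_x\sum_{m=1}^k\mu_mf_{x_m}-\mu_k\tilde b_N\le z\Big)\le\Prob\Big(\sum_{m<k}\mu_mf_m\le z\Big)\quad\text{for all } z.
\label{ind}
\ee
The right side is right-continuous in $z$, so shifts of size $o(1)$ are harmless. We use induction on $k$; the case $k=1$ was noted above. For $k\ge2$, passing to a subsequence leaves two cases.

Case a. For some fixed $i$, a block $j$ occupies the $i$th place in a fraction of the tuples that stays bounded away from zero. Keep only these tuples. The maximum is then at least $\mu_if_j$ plus an independent maximum over $(k-1)$-tuples. If $i<k$, the induction hypothesis and Fatou's lemma give (\ref{ind}). If $i=k$, the induction hypothesis has $\mu_{k-1}\tilde b_N$ as its centring. We then also use
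\[
\mu_kf_j+\mu_{k-1}\tilde b_N\ge\mu_{k-1}f_j+\mu_k\tilde b_N .
\]
This holds when $f_j\le\tilde b_N$, an event of probability $e^{-1/N}$, so (\ref{ind}) follows again.

Case b. The largest fraction of the tuples that contain any one block tends to zero. Put $\lambda=\mu_1+\dots+\mu_{k-1}$. If $z\ge\lambda\sup U$, the right side of (\ref{ind}) equals one. Otherwise choose $M\ge0$ such that $\lambda U(M)>z$ and $U$ is concave on $[M,\infty)$.

Apply Lemma 2 to an arbitrary set of $N'$ tuples. Given $T$, the mean of $\sum_mE_{X_m}/\pi_m(X_m)$ is at most $k\tau_k$. By Markov's inequality, this sum is at most $e^{-M}$ with probability at least
\[
\rho=\tfrac12\,\Prob\big(\tau_k\le e^{-M}/(2k)\big)>0,
\]
a constant that does not depend on the set. On this event $f_{X_m}\ge U(M+t_m)$, where the numbers $t_m=-\ln\pi_m(X_m)\ge0$ sum to $\ln N'$. The function $U(M+t)-U(M)$ is nonnegative and subadditive for $t\ge0$, by concavity. Hence, with probability at least $\rho$,
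\be
\sum_m\mu_mf_{X_m}\ge\mu_kU(M+\ln N')+\lambda U(M)\ge\mu_k\tilde b_{N'}+\lambda U(M).
\label{trial}
\ee

Now fix $R$ and give each block one of $R$ colours, independently and uniformly. The number of tuples whose blocks all have a given colour has mean $NR^{-k}$. Its variance is $o(N^2)$, because only $o(N^2)$ pairs of tuples share a block. For large $N$ there is thus a colouring in which each colour has at least $NR^{-k}/2$ such tuples. These $R$ sets use disjoint blocks, so their maxima are independent. By (\ref{trial}), for large $N$ each maximum exceeds $\mu_k\tilde b_N+z$ with probability at least $\rho$. The left side of (\ref{ind}) is therefore at most $(1-\rho)^R$. Since $R$ is arbitrary, it is zero. $\square$

%=====================================================================
\section{Conclusions}
\label{con}

We have determined how far shared blocks can lower the largest of $N$ fitnesses, for fixed $B$, large $N$ and two classes of parents that together contain all the examples of \cite{Jain}. The scale factor, which was seen there to decide the limit law of the single mutants, also decides which pattern of correlations is extremal.

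For a convex parent, the maximum is smallest when every position draws on one pool of about $N^{1/B}$ blocks, and the bound (\ref{main}) holds for all finite $N$. With $N=\binom LD$, it applies in particular to the mutants at any distance $D$ from any initial sequence. For a vanishing scale factor and sequences of one type, the limiting maximum is smallest when a single block varies. In the family $p(f)=\delta f^{\delta-1}e^{-f^\delta}$ the change occurs at $\delta=1$. There the two patterns tie at leading order, and the complete set has the smaller maximum at the next order.

Two questions remain open. First, we conjecture that Result 2 holds for every $B$, so that $K_n$ is an exact minimiser in distribution among sets of $(n)_B$ sequences without repeated blocks. For $B\ge3$ we have proved this only with $n^B$ in place of $(n)_B$, or for the mean at large $n$. Second, when the scale factor tends to a positive constant and the parent is not convex, the logistic example shows that the answer depends on more than the tail. We have not determined the minimisers in that case.

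\end{document}
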